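# A Simpler Proof of the Impossibility of Unsupervised Disentanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

Unsupervised disentanglement aims to recover independent factors of variation from observations alone. Locatello et al. (2019) showed that this cannot be done in general: every factorized density is preserved by infinitely many bijections whose Jacobian has no zero entry. Their proof transforms the prior into a Gaussian and applies a specially constructed orthogonal matrix. We show that neither ingredient is needed. It suffices to make the coordinates uniform and add the same affine function to each of them modulo one. When the coefficients of this function are integers summing to $-2$, the operation is its own inverse. This one identity gives both bijectivity and preservation of the prior. The proof covers every factorized density, including those whose support has gaps.

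## 1. Introduction

A standard model in representation learning draws a latent vector $\mathbf z$ with independent coordinates and then draws an observation from $P(\mathbf x\mid\mathbf z)$. Informally, a representation is *disentangled* if each of its coordinates responds to only one coordinate of $\mathbf z$ (Bengio et al., 2013).

Locatello et al. (2019, Theorem 1) proved that the distribution of $\mathbf x$ cannot single out such a representation. They mix all the latent coordinates, without changing their joint law, by the map

$$F^{-1}\circ\Phi\circ H\circ\Phi^{-1}\circ F .$$

Here $F$ and $\Phi$ are the coordinatewise distribution functions of the prior and of the standard Gaussian, and $H$ is a Householder matrix without zero entries. The Gaussian is there because such a matrix does not map the unit cube to itself. An integer matrix acting modulo one does, so the argument can stay in the cube.

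**Our contributions.**

- We prove the theorem with an explicit reflection of the cube modulo one. The only algebra to check is that $d$ integers sum to $-2$.
- We obtain bijections of the entire support without assuming that $F$ is invertible or that the density is continuous or positive.

## 2. Other related work

The non-identifiability of nonlinear independent component analysis goes back to Darmois (1951) and Hyvärinen & Pajunen (1999). The latter produce spurious solutions from measure-preserving maps of the cube, and we follow that strategy. Their radius-dependent rotation (see also Ghosh et al., 2022) is the identity outside a disk, so it does not mix the coordinates almost everywhere. Buchholz et al. (2022) give further smooth constructions for smooth densities.

The closest work, and the simplest earlier proof that we know, is that of Locatello et al. (2019). The Gaussian argument also appears in Khemakhem et al. (2020, Appendix D.1), and Gresele et al. (2021, Definition 2.5) call the resulting map the "rotated-Gaussian" automorphism. We keep two ideas from that proof: reducing to uniform coordinates, and filling a matrix with non-zero entries by a rank-one perturbation of the identity.

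That integer matrices of determinant $\pm1$ preserve the uniform law modulo one is classical, the best-known example being the cat map (Arnold & Avez, 1968). Our contribution is to use a self-inverse map of this kind in place of the Gaussian construction.

## 3. Impossibility result

We prove the following statement in Appendix A.

**Theorem 1** (Locatello et al., 2019). *Let $d>1$, and let $\mathbf z\sim P$ be a random vector in $\mathbb R^d$ with a density $p(u)=\prod_{i=1}^d p_i(u_i)$. There are infinitely many bijections $f:\operatorname{supp}(\mathbf z)\to\operatorname{supp}(\mathbf z)$ such that*

1. *$\partial f_i(u)/\partial u_j\neq0$ almost everywhere, for all $i$ and $j$;*
2. *$f(\mathbf z)\sim P$, and hence $P(f(\mathbf z)\le u)=P(\mathbf z\le u)$ for all $u$.*

To see the consequence for learning, put $\hat{\mathbf z}=f(\mathbf z)$ and generate $\mathbf x$ from $P(\mathbf x\mid f^{-1}(\hat{\mathbf z}))$. The new model has the same prior and the same observations as the old one, yet each new factor depends on every old one. Data cannot tell the two models apart.

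We write $S=\operatorname{supp}(\mathbf z)=\prod_i S_i$ for the closed support. "Almost everywhere" refers to $P$, or equivalently to Lebesgue measure on $\{p>0\}$. The original proof requires this reading too, since it uses $p_i\ne0$ almost everywhere.

At interior points of $S$, partial derivatives have their ordinary meaning. This accounts for almost every point unless the boundary of $S$ has positive probability. At boundary points a convention is needed, because $f$ is defined only on $S$. There we take difference quotients within $S$, skipping the countably many *endpoints* of $S_j$, by which we mean the endpoints of the open intervals that make up $\mathbb R\setminus S_j$. Appendix B shows that the theorem also holds if no points are skipped.

## 4. Key features of the proof

### 4.1 What becomes simpler?

For the uniform law on $[0,1)^2$, the construction is

$$T(x_1,x_2)=(x_2-2x_1+t,\;\;2x_2-3x_1+t)\bmod 1,\qquad t\in[0,1).$$

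Applying $T$ twice gives the identity, and none of the four coefficients is zero. The general case is no harder. The table compares what the two proofs have to establish.

| | Rotated Gaussian | Appendix A |
|---|---|---|
| Maps composed | five | three |
| Auxiliary laws | uniform and Gaussian | uniform |
| Non-zero entries | construct a suitable unit vector and its Householder matrix | the entries are $1$, $2$, $-d$, $-d-1$ |
| Law is preserved | verify orthogonality, then use rotation invariance of the Gaussian | $T\circ T=\mathrm{id}$ |
| Bijectivity | invert each factor | $T\circ T=\mathrm{id}$ |

The last row also matters for rigor. A distribution function takes the same value at both ends of a gap in the support, and $\Phi^{-1}$ is infinite at $0$ and $1$. The five factors are therefore not always bijections. Our $f$ swaps points in pairs and fixes all the others, so it is a bijection for every support.

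**Implication.** The theorem needs no property of the Gaussian distribution or of orthogonal matrices.

### 4.2 Is anything lost?

Our maps have jumps, whereas the rotated Gaussian is smooth when the density is smooth and positive on $\mathbb R^d$. Theorem 1 does not assert continuity, and at its level of generality it could not. Let $z_1$ be uniform on a Cantor set $K$ of positive measure and let $z_2$ be uniform on $[0,1]$. If $f$ is continuous, then $u_2\mapsto f_1(u_1,u_2)$ maps an interval continuously into $K$. It is thus constant, and $\partial f_1/\partial u_2=0$.

**Implication.** No part of Theorem 1 is lost. The rotated Gaussian remains the appropriate tool when a smooth counterexample for a smooth prior is wanted.

## 5. Conclusions

The impossibility theorem follows from the quantile transform and one reflection modulo one. The resulting family is explicit and uncountable, and each of its members is its own inverse.

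## A. Proof of Theorem 1

Let $F_i$ be the distribution function of $z_i$, which is continuous. For $0<x<1$, let $Q_i(x)=\min\{u:F_i(u)\ge x\}$. Write $F$ and $Q$ for the coordinatewise maps. Besides calculus, we use two textbook facts.

- **Quantile transform** (Embrechts & Hofert, 2013). We have $F\circ Q=\mathrm{id}$, and $Q(X)\sim P$ if $X$ is uniform on $(0,1)^d$.
- **Lebesgue's theorem** (Folland, 1999, Theorem 3.23). A monotone function has a finite derivative Lebesgue-almost everywhere.

The range of $Q_i$ lies in $S_i$, because $F_i<x$ to the left of $Q_i(x)$. It contains every $u\in S_i$ that is not an endpoint: there is mass arbitrarily close to such a $u$ on both sides, so $u=Q_i(F_i(u))$.

*Proof.* Let $X$ be uniform on $(0,1)^d$ and take $\mathbf z=Q(X)$.

**Step 1: a reflection of the cube.** Fix $t\in[0,1)$ and define $T:[0,1)^d\to[0,1)^d$ by

$$T_i(x)=\big(x_i+s(x)\big)\bmod 1,\qquad s(x)=t-(d+1)x_1+x_2+\dots+x_d .$$

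The coefficients of $x_1,\dots,x_d$ in $s$ are integers summing to $-2$. Hence $s(T(x))\equiv s(x)-2s(x)=-s(x)\pmod 1$, and so

$$T\circ T=\mathrm{id}.$$

Let $U$ be the set of $x$ such that both $x$ and $T(x)$ lie in $(0,1)^d$. This is the open cube minus finitely many hyperplanes, and $T(U)=U$. On $U$, the map $T$ has a constant Jacobian $A$ with entries in $\{1,2,-d,-d-1\}$. From $T\circ T=\mathrm{id}$ we get $A^2=I$, so $|\det A|=1$. By change of variables, $T(X)$ is uniform.

**Step 2: the bijections.** Since $Q$ is injective, we may define a Borel map $f:S\to S$ by

$$f(Q(x))=Q(T(x))\quad\text{for }x\in U,\qquad f(u)=u\quad\text{for }u\in S\setminus Q(U).$$

Then $f\circ f=\mathrm{id}$, so $f$ is a bijection. Almost surely $f(\mathbf z)=Q(T(X))$, which has law $P$. Different values of $t$ give different values of $T(X)$, and hence almost surely of $f(\mathbf z)$. The family is therefore infinite.

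**Step 3: the derivatives.** Both $X_i$ and $z_i$ have densities, so $Q_i'(X_i)$ and $F_i'(z_i)$ almost surely exist and are finite. Differentiating $F_i\circ Q_i=\mathrm{id}$ gives $F_i'(z_i)\,Q_i'(X_i)=1$, so neither is zero. As $T(X)$ is uniform, $Q_i'(T_i(X))$ is also almost surely finite and non-zero.

Since $U$ is open and $F$ is continuous, almost surely $f=Q\circ T\circ F$ at all points of the range of $Q$ near $\mathbf z$. By the chain rule, almost surely and for all $i$ and $j$,

$$\frac{\partial f_i}{\partial u_j}(\mathbf z)=Q_i'(T_i(X))\;A_{ij}\;F_j'(z_j)\neq0.\qquad\blacksquare$$

## B. Other conventions for irregular supports

Appendix A is complete as it stands. This appendix treats two variants of the conventions in Section 3.

**Difference quotients that include the endpoints.** This variant matters only if the boundary of $S$ has positive probability. It suffices to change each $Q_i$ at countably many points so that it becomes a bijection onto $S_i$, while it and its inverse keep the derivatives used in Step 3. Steps 2 and 3 then apply with all of $S$ as the range of $Q$. They need continuity of the inverse only at $\mathbf z$, where it follows from differentiability.

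We make the change by the familiar "Hilbert hotel" shift. Fix a coordinate and drop its index. Let $a_1,a_2,\dots$ be the at most countably many points of $S$ missed by $Q$, and put $c_n=F(a_n)$. Recursively choose disjoint sets $C_n\subset(0,1)$, each a sequence of distinct points converging to $c_n$ and lying within $4^{-n}$ of it. On each $C_n$, replace $Q$ by any bijection onto $Q(C_n)\cup\{a_n\}$. This gives a bijection $\tilde Q:(0,1)\to S$. For every $y$, the numbers $y$ and $F(\tilde Q(y))$ are either equal or lie in the same compact set $K_n=C_n\cup\{c_n\}$.

Almost every $x\in(0,1)$ has three properties:

- it lies in no $K_n$;
- $|x-c_n|\ge2^{-n}$ for all large $n$, by the Borel–Cantelli lemma;
- $F'(u)\,Q'(x)=1$, where $u=Q(x)=\tilde Q(x)$.

Fix such an $x$. Points of $K_n$ can approach $x$ only as $n\to\infty$, and $\operatorname{diam}K_n/\operatorname{dist}(x,K_n)\to0$. Writing $v=\tilde Q(y)$, we therefore have

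$$y-x=(1+o(1))\,(F(v)-x)$$

as either $y$ or $F(v)$ tends to $x$. Since $F$ is monotone and $0<F'(u)<\infty$, we have $F(v)\to x$ if and only if $v\to u$. Thus $y\to x$ if and only if $v\to u$, and in that case

$$y-x=(1+o(1))\,F'(u)\,(v-u).$$

This says that $\tilde Q'(x)=Q'(x)$ and that $\tilde Q^{-1}$ has derivative $F'(u)$ at $u$ along all of $S$, as required.

**The support as a positivity set.** Suppose the support is instead defined as $S'=\{p>0\}$. Extend the map $f$ of Appendix A by the identity to $\mathbb R^d$, and keep only those swaps $u\leftrightarrow f(u)$ in which both points lie in $S'$. The result is a self-inverse bijection of $S'$ that agrees with $f$ almost surely. It therefore preserves $P$ and has the same partial derivatives along a set of full probability. If $S'$ is open, these are ordinary derivatives, because almost surely $\mathbf z$ and $f(\mathbf z)$ lie in $S'$ and $f$ is continuous at $\mathbf z$.
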